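\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lb}{\bar\ell}
\newcommand{\rb}{\bar r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}

\title{Better to Start Wrong?\\[0.25em]
\large Preservation and Repair under Bayesian Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
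\maketitle

\begin{abstract}
An analyst who is paid on reviewed work cares about two probabilities: that review preserves a correct report, and that it repairs a mistaken one. This paper asks which pairs of probabilities an organization can generate by choosing only who reads whom. Reviewers are Bayesian and draw independent signals from one fixed, symmetric, bounded distribution with a continuous positive density. The report can be overturned, and all sufficiently late reviewers read both the report and their predecessor. Under a no-overshoot condition, which log-concave signals satisfy, the closure of the set of long-run pairs is exactly an explicit quadrilateral. Part of it has repair above preservation. There, a mistaken report leads to a better decision than a correct one, and a bonus for a correct decision rewards shirking. A bonus for agreement between the report and the decision keeps its sign, and we find its exact worst-case strength. When signal distributions may differ across reviewers, the memory-1 chain is the only finite architecture, apart from irrelevant reviewers, in which a correct report can never hurt.
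\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that reviews an initial assessment must decide how the file travels. It can pass the file from desk to desk, send it to several checkers at once, or convene a panel to weigh their objections. These choices affect how often the final decision is right. They also affect which cases it gets wrong: those in which the analyst made a mistake, or those in which she did not.

\citet{Ye} shows why the second effect matters for pay. Let $S$ be the probability of a correct decision after a correct report, and $R$ the same probability after a mistaken report. A bonus for a correct decision rewards the analyst's hidden effort in proportion to $S-R$. A bonus for agreement between report and decision rewards it in proportion to $S+R-1$. Ye computes these indices for a chain in which each reviewer reads only her predecessor, and for a binary-signal cascade. He ranks the two bonuses in any architecture for which both indices are positive.

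This paper asks which values $(S,R)$ can take in the first place. We hold the reviewers and their signal distribution fixed. Each reviewer tries to match the state, and nobody can commit to a decision rule or alter a verdict. The only instrument is a deterministic list of who reads whom.

The main result answers the question for long reviews that keep the report on file, meaning that every sufficiently late reviewer reads the report and her predecessor. Signals are symmetric and bounded, have a positive density, and can overturn the report. One restriction follows from familiar arguments: in the limit, neither verdict can be open to reversal by one more signal. Under a no-overshoot condition implied by log-concavity, we show that there is no other restriction. Every pair that passes this test is approximated by some architecture, and these pairs form a quadrilateral.

The quadrilateral contains pairs with $R>S$. Near one vertex, review repairs almost every mistaken report and spoils a fixed share of the correct ones. A secret cut in effort then improves the final decision. With the parameters of Ye's numerical example, two organizations with identical reviewers can both be right about $90$ percent of the time, while $S-R$ is about $0.29$ in one and $-0.15$ in the other. Agreement is more dependable. Its index is positive throughout the quadrilateral, and its minimum has a closed form.

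The difficulty in the proof is to make reviewers scrutinize one kind of case and leave the other alone. Their signals are symmetric, and they act on any useful evidence they see. We break the symmetry by withholding the report for a while, so that Ye's washout effect begins to operate, and then restoring it. At the right stopping date, one verdict is just beyond challenge and the other is just open to it. Rare objections to the open verdict can then be used to move $(S,R)$ in small, controlled steps.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:example} gives a two-reviewer example. Section~\ref{sec:model} sets out the model. Sections~\ref{sec:range} and~\ref{sec:num} state and illustrate the characterization. Section~\ref{sec:beyond} drops the no-overshoot condition and then lets signals differ across reviewers. Section~\ref{sec:discussion} discusses scope. Proofs are in the appendices.

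\section{Related literature}\label{sec:lit}

The contracting model, the pair $(S,R)$, and the washout result for the memory-1 chain come from the July 2026 version of \citet{Ye}. That paper allows in principle for a negative index, but both indices are nonnegative in the architectures it solves. Its December revision turns to a single manager and costly records. Learning in the memory-1 chain was studied earlier by \citet{CK}.

Work on learning in networks mainly concerns overall accuracy. The improvement principle of \citet{BF} and \citet{ADLO} underlies the diffusion results of \citet{LS} and \citet{KLLR}, which bound long-run welfare below by its value at cascade beliefs. The necessity half of our theorem is a version of that argument. At the other extreme, \citet{Sugano} and \citet{Chen} construct deterministic networks on which accuracy tends to one despite bounded signals. These results supply a floor and a ceiling. Our contribution is the converse to the diffusion bound for the two conditional accuracies jointly, at a fixed signal distribution and up to the boundary of the region.

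We borrow two devices. Parallel readers who reveal the state in aggregate go back at least to \citet{Sgroi}. Groups that respond to their signals only after certain histories are central in Sugano's and Chen's constructions. There the purpose is to remove errors. Here the architecture must also create errors of one kind at a prescribed rate, and keep later reviewers from undoing them. The resulting set can be described by Bayes plausibility, as in \citet{KG}, although no one in our model can design a signal.

Conditions that keep beliefs from jumping into a cascade are studied by \citet{HH} and \citet{SST}; the latter emphasize log-concavity. Our example uses the informational strength of dissent, a theme of \citet{SS} and \citet{CH}. \citet{ER} show that rational agents may act against a predecessor in order to correct for redundancy. Our question concerns the effect of the first action on the last, and that effect can be negative even when everyone sees the full history.

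\section{A simple example: repair above preservation}\label{sec:example}

An analyst's binary report is correct with probability $\alpha\in(1/2,1)$. Two reviewers follow, and each sees all earlier actions. The first discovers the state with probability $p\in(0,1)$ and otherwise learns nothing. She dissents exactly when she discovers a mistake. The second has a binary signal of accuracy $q<1$, where
\[
  \frac{q}{1-q}>\frac{\alpha}{(1-\alpha)(1-p)}.
\]
The right side is the odds that the report is correct after the first reviewer agrees. The second reviewer therefore follows a dissent, and otherwise follows her own signal. It follows that
\begin{equation}\label{eq:example}
  S=q,\qquad R=p+(1-p)q>S.
\end{equation}
For $\alpha=0.6$, $p=0.5$ and $q=0.8$, the decision is right with probability $0.8$ after a correct report and $0.9$ after a mistaken one.

A mistaken report gives an informed first reviewer a way to show what she knows. After a correct report she can only agree, which is also what she does when she knows nothing. The example relies on two different signal technologies. The main theorem uses identical reviewers.

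\section{Model and review architectures}\label{sec:model}

\subsection{Effort, signals, and verdicts}

The state $\theta\in\{-1,+1\}$ has a uniform prior. The analyst chooses hidden effort $H$ or $L$, and high effort costs $\kappa>0$ more. In either state her report $a_0$ is correct with probability $\alpha_H$ or $\alpha_L$, where $1>\alpha_H>\alpha_L>1/2$. Write
\[
  \alpha:=\alpha_H,\qquad \Delta_0:=\alpha_H-\alpha_L,\qquad s:=\log\frac{\alpha}{1-\alpha}.
\]

An \emph{architecture} is a commonly known sequence of nonempty sets $B_t\subseteq\{0,\dots,t-1\}$. Reviewer $t\ge1$ reads $(a_i)_{i\in B_t}$ and receives a private signal with log-likelihood ratio $\ell_t$. Believing that effort was high, she chooses the verdict $a_t\in\{-1,+1\}$ that is more likely to equal $\theta$. Given $\theta$, the signals and the report are independent.

\begin{assumption}[Common symmetric bounded signal]\label{ass:signal}
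In state $+1$, each $\ell_t$ has distribution function $F$ and a density $h$ that is continuous and positive on $(-\Lb,\Lb)$ and zero elsewhere, with $0<\Lb<\infty$. In state $-1$ its density is $h(-z)$.
\end{assumption}

Since $\ell_t$ is a log-likelihood ratio, $h(-z)=e^{-z}h(z)$. Ties have probability zero, so behavior is almost surely unique and is symmetric under a change of all signs. Put
\[
  \Lambda:=e^{\Lb},\qquad \rb:=\frac{\Lambda}{1+\Lambda}.
\]
If $\alpha\ge\rb$, every reviewer in every architecture copies the report. The case of interest is a \emph{contestable} report, $\alpha<\rb$.

Suppose a reviewer starts from log odds $x\in(-\Lb,\Lb)$ and chooses $+1$. An observer who started from the same log odds updates to
\[
  \phi(x):=x+\log\frac{1-F(-x)}{F(x)}>0.
\]
After the verdict $-1$, the observer updates to $-\phi(-x)$.

\begin{assumption}[No overshoot]\label{ass:over}
$\phi(x)<\Lb$ for every $x\in(-\Lb,\Lb)$.
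\end{assumption}

\begin{lemma}\label{lem:lc}
Under Assumption~\ref{ass:signal}, Assumption~\ref{ass:over} holds whenever $h$ is log-concave.
\end{lemma}

\subsection{Records and wages}

Preservation, repair, and equilibrium accuracy at date $T$ are
\[
  S_T:=\PP(a_T=\theta\mid a_0=\theta),\qquad
  R_T:=\PP(a_T=\theta\mid a_0\ne\theta),\qquad
  r_T:=\alpha S_T+(1-\alpha)R_T.
\]
A secret deviation leaves reviewers' rules, and hence $S_T$ and $R_T$, unchanged. As in \citet{Ye}, high effort therefore raises
\begin{equation}\label{eq:gaps}
  \PP(a_T=\theta)\ \text{ by }\ \Delta_0(S_T-R_T),
  \qquad
  \PP(a_T=a_0)\ \text{ by }\ \Delta_0(S_T+R_T-1).
\end{equation}
An \emph{outcome wage} depends on $(\theta,a_T)$ and a \emph{process wage} on $(a_0,a_T)$. Both take values in $[0,\bar w]$. The \emph{return to effort} is the increase in the expected wage under high effort. By sign symmetry, it equals the relevant gap in \eqref{eq:gaps} times the difference between the average wage on the two matching cells and the average wage on the other two. High effort requires a return of at least $\kappa$.

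\begin{definition}\label{def:file}
An infinite architecture \emph{keeps the report on file} if $\{0,t-1\}\subseteq B_t$ for all sufficiently large $t$. The \emph{long-run range} $\cA$ is the closure of the set of all limit points of $(S_T,R_T)$ over such architectures.
\end{definition}

The definition covers full-history review. It also covers any finite procedure followed by a chain of reviewers who read the report and the latest verdict.

\section{The range of long-run review}\label{sec:range}

The agreement index can be signed without knowing the architecture.

\begin{proposition}[Agreement keeps its sign]\label{prop:agree}
Suppose Assumption~\ref{ass:signal} holds and $\alpha<\rb$. In every architecture and at every $T\ge1$,
\[
  S_T+R_T-1\ \ge\ \frac{r_T-\alpha}{1-\alpha}\ \ge\ \frac{r_1-\alpha}{1-\alpha}\ >\ 0.
\]
\end{proposition}

To describe the joint range, define
\begin{equation}\label{eq:sigma}
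  \sigma_+:=\alpha S-\Lambda(1-\alpha)(1-R),
  \qquad
  \sigma_-:=(1-\alpha)R-\Lambda\alpha(1-S).
\end{equation}
The condition $\sigma_+\ge0$ says that a verdict upholding the report is correct with odds of at least $\Lambda$. No single signal can then reverse it. The condition $\sigma_-\ge0$ says the same of a verdict overturning the report. Let
\[
  \cQ:=\{(S,R)\in[0,1]^2:\ \sigma_+\ge0,\ \sigma_-\ge0\}.
\]
For $\alpha<\rb$, this is the quadrilateral with vertices
\[
  (S_*,R_*),\qquad (1,\,1-e^{s-\Lb}),\qquad (1,1),\qquad (1-e^{-s-\Lb},\,1),
\]
where the first vertex solves $\sigma_+=\sigma_-=0$:
\[
  S_*=\frac{\rb(\rb+\alpha-1)}{\alpha(2\rb-1)},
  \qquad
  R_*=\frac{\rb(\rb-\alpha)}{(1-\alpha)(2\rb-1)}.
\]

\begin{theorem}[The long-run range]\label{thm:main}
Suppose Assumptions~\ref{ass:signal} and~\ref{ass:over} hold and $\alpha<\rb$. Then
\[
  \cA=\cQ.
\]
Moreover, each point of $\cQ$ is approximated arbitrarily well by a finite architecture whose last verdict would be copied by any further reviewer who read only that verdict and the report.
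\end{theorem}

The construction has three stages. First, a chain of reviewers who read the report and their predecessor approaches $(S_*,R_*)$. Both verdicts are then barely open to challenge. Second, some reviewers read only their predecessor. Washout lowers $S$ and raises $R$ while accuracy hardly changes. We stop as soon as an upheld report is beyond challenge. An overturned report is still open at that date, and one further round can make the opposite true.

In the third stage, checkers read the report and this one-sided verdict. They never object on the closed side and rarely object on the open side. A batch of them thus supplies a Poisson signal on one side only. Objections can be referred to a single reviewer or to a large panel. The single reviewer reverses on modest evidence, while the panel reverses almost only when it should. Later reviewers see that the verdict was reversed but not where. Mixing the two procedures sets the reliability of a reversal at any desired level beyond challenge. The mistaken reversals are then protected by the sound ones with which they are pooled.

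\begin{corollary}[Incentives across architectures]\label{cor:pay}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold on $\cA$.
\begin{enumerate}[label=(\roman*)]
\item The outcome index $S-R$ has range $[-e^{-s-\Lb},\,e^{s-\Lb}]$. An outcome wage with a positive return to effort at one point has a negative return at another.
\item The agreement index $S+R-1$ has range $[A_*,1]$, where
\[
  A_*:=\frac{(\rb-\alpha)(\rb+\alpha-1)}{\alpha(1-\alpha)(2\rb-1)}>0.
\]
A single process wage supports high effort at every point if and only if $\bar w\Delta_0A_*\ge\kappa$.
\item The inequality $S+R-1\ge|S-R|$ holds at every point if and only if $\Lb\ge s+\log2$.
\item For each $r\in[1-(1-\alpha)/\Lambda,\,1]$, the outcome index has range
\[
  \left[-\frac{1-r}{\alpha},\ \frac{1-r}{1-\alpha}\right]
\]
over the points with accuracy $r$.
\end{enumerate}
\end{corollary}

Part (iii) turns Ye's repair threshold into a condition on primitives. Agreement is the weakly stronger record throughout the long-run range exactly when the best private signal carries at least twice the odds of the report. Part (iv) says that sufficiently accurate review can divide its remaining errors between correct and mistaken reports in any proportion. A high success rate short of one therefore does not reveal even the sign of outcome-based incentives.

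\section{Numerical example}\label{sec:num}

\citet{Ye} uses a density proportional to $e^{\min\{z,0\}}$ on $(-1.2,1.2)$, with $\alpha_H=0.65$ and $\alpha_L=0.55$. The density is log-concave and $\rb\approx0.769$, so Theorem~\ref{thm:main} applies. Table~\ref{tab:vertices} lists the vertices.

\begin{table}[ht]
\centering
\caption{Vertices of the long-run range}\label{tab:vertices}
\begin{tabular}{@{}lrrrrr@{}}
\toprule
 & $S$ & $R$ & Accuracy & $S-R$ & $S+R-1$\\
\midrule
Least accurate & 0.921 & 0.485 & 0.769 & 0.437 & 0.406\\
Largest outcome index & 1 & 0.441 & 0.804 & 0.559 & 0.441\\
Perfect review & 1 & 1 & 1 & 0 & 1\\
Smallest outcome index & 0.838 & 1 & 0.895 & $-0.162$ & 0.838\\
\bottomrule
\end{tabular}
\end{table}

An organization that moved from the first row to the last would cut its error rate by more than half. It would also turn its success bonus into a reward for low effort. With $\kappa=0.005$, an agreement bonus of $0.124$ supports high effort on the whole quadrilateral, within Ye's wage cap of $0.20$.

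\section{Beyond the benchmark}\label{sec:beyond}

\subsection{Signals that overshoot}

Assumption~\ref{ass:over} is used only to approach $(S_*,R_*)$ with both verdicts open. A negative outcome index does not depend on it. Nor does it depend on withholding the report from anyone.

\begin{theorem}[Full repair with imperfect preservation]\label{thm:general}
Suppose Assumption~\ref{ass:signal} holds and $\alpha<\rb$. Then $\cA$ contains a point $(S,1)$ with $S<1$. This point is approximated by architectures in which every reviewer reads the report.
\end{theorem}

\subsection{Reviewers with different signals}

In this subsection each reviewer may have her own sign-symmetric signal distribution. Signals remain conditionally independent, but they may be discrete, uninformative, or conclusive. An indifferent reviewer follows the latest action she reads. Call reviewer $t<T$ \emph{relevant} if a chain of reading links leads from her to $T$.

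\begin{theorem}[Only memory-1 guarantees the sign]\label{thm:line}
Fix $\alpha\in(1/2,1)$ and an architecture ending at $T$ in which every earlier reviewer is relevant. Then $S_T\ge R_T$ for all assignments of sign-symmetric signals if and only if $B_t=\{t-1\}$ for every $t\le T$.
\end{theorem}

The chain in which outcome incentives wash out is thus the only one in which they cannot change sign. When the report is weak, the change of sign can be almost complete, even if nothing is hidden from anyone.

\begin{theorem}[Nearly certain reversal]\label{thm:reverse}
For every $\varepsilon>0$ there are $T$ and $\bar\alpha>1/2$ with the following property. For each $\alpha\in(1/2,\bar\alpha)$, some assignment of sign-symmetric signals to $T$ reviewers who all see the full history gives
\[
  S_T<\varepsilon,\qquad R_T>1-\varepsilon.
\]
\end{theorem}

Such a review almost always ends by contradicting the analyst, whatever she reported. Every reviewer nevertheless regards the report as evidence for the state it names.

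\section{Discussion}\label{sec:discussion}

The characterization has three limits. First, it describes a closure, and the approximating architectures may be very large. It gives no bound on the number of reviewers needed. Second, the construction withholds the report from finitely many reviewers. We do not determine the exact range when everyone must read the report, or when Assumption~\ref{ass:over} fails. In both cases the range lies in $\cQ$ and, by Theorem~\ref{thm:general}, includes points with $R>S$. Third, late reviewers must read the report. Ye's memory-1 chain does not meet this requirement, and its limit $(\rb,\rb)$ lies outside $\cQ$. Proposition~\ref{prop:agree} still covers such architectures.

A negative outcome index concerns a \emph{secret} change in effort. It does not say that the organization would gain from an analyst who was known to be less accurate, since reviewers would then change their rules. The secret change is the one that enters the analyst's incentive constraint.

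\section{Conclusion}

For a contestable report and a common symmetric bounded signal with a positive density and no overshoot, long review with the report on file is restricted only by the requirement that both verdicts end beyond challenge. Within that restriction, the routing of the file can determine the size and the sign of outcome-based incentives. An agreement bonus that is large enough for the least accurate point of the range is large enough for all of it.

\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:range}}

By sign symmetry, $S_T$ and $R_T$ can be computed conditional on $a_0=+1$. In both appendices we condition on this event and on high effort, so state $+1$ has probability $\alpha$. Reviewers who do not read the report do not, of course, condition on it. We write $\EE_\pm$ for expectation in state $\pm1$.

An event $E$ has \emph{masses} $m_\pm(E):=\PP(E,\theta=\pm1)$ and log odds $\log(m_+(E)/m_-(E))$. The log odds of a disjoint union lie between those of its parts. A reviewer who reads the report, and whose observations have log odds $x$, chooses the sign of $x+\ell_t$. For a verdict $y$ with pair $(S,R)$, the events $\{y=+1\}$ and $\{y=-1\}$ have log odds $U$ and $-V$, where
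\begin{equation}\label{eq:UV}
  U=\log\frac{\alpha S}{(1-\alpha)(1-R)},
  \qquad
  V=\log\frac{(1-\alpha)R}{\alpha(1-S)}.
\end{equation}
Thus $\sigma_+$ has the sign of $U-\Lb$, and $\sigma_-$ has the sign of $V-\Lb$. If the verdict has accuracy $r$, then
\begin{equation}\label{eq:sum}
  \sigma_++\sigma_-=(1+\Lambda)(r-\rb).
\end{equation}

Suppose that, on an observed event, a given verdict is right with mass $c$ and wrong with mass $d$. The gain from using one signal optimally instead of copying is
\[
  \gamma(c,d):=\EE_+\bigl[\max\{de^{-\ell}-c,\,0\}\bigr].
\]
By symmetry the formula is the same for both verdicts. The function $\gamma$ is continuous and vanishes exactly when $c\ge\Lambda d$.

\subsection{Preliminary bounds}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
We have $e^{-\phi(x)}=\EE_+[e^{-(x+\ell)}\mid x+\ell>0]$. The conditional density of $x+\ell$ at $z>0$ is proportional to $h(z-x)$, while $\Lb+\ell$ has density $h(z-\Lb)$. By log-concavity, $h(z-x)/h(z-\Lb)$ is nonincreasing on $(0,2\Lb)$. It is not constant, since it vanishes for $z>\Lb+x$. The first law is therefore strictly stochastically smaller than the second. Hence $e^{-\phi(x)}>\EE_+[e^{-\Lb-\ell}]=e^{-\Lb}$.
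\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agree}]
The first inequality follows from
\[
  (1-\alpha)(S_T+R_T-1)=r_T-\alpha+(2\alpha-1)(1-S_T).
\]
A reviewer who reads only the report has accuracy $r_1=\alpha+\gamma(\alpha,1-\alpha)>\alpha$. Any other reviewer can copy an earlier reviewer. Induction gives $r_T\ge r_1$.
\end{proof}

\begin{lemma}[Necessity]\label{lem:outer}
Under Assumption~\ref{ass:signal}, $\cA\subseteq\cQ$.
\end{lemma}

\begin{proof}
For large $t$, reviewer $t+1$ reads $a_0$ and $a_t$, so
\[
  r_{t+1}-r_t\ \ge\
  \gamma\bigl(\alpha S_t,(1-\alpha)(1-R_t)\bigr)
  +\gamma\bigl((1-\alpha)R_t,\alpha(1-S_t)\bigr).
\]
Accuracy is bounded, so both nonnegative terms tend to zero. Every limit point of $(S_t,R_t)$ thus lies in the closed set $\cQ$.
\end{proof}

\subsection{Opening one side}

For the rest of this appendix, the hypotheses of Theorem~\ref{thm:main} hold. A verdict is \emph{open on the positive side} if $\sigma_+<0<\sigma_-$, and \emph{open on the negative side} if $\sigma_-<0<\sigma_+$. A \emph{frontier sequence} is a sequence of verdicts $y_j$, each in its own finite architecture, whose pairs converge to $(S_*,R_*)$.

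\begin{lemma}\label{lem:wash}
There is a frontier sequence whose terms are open on the negative side.
\end{lemma}

\begin{proof}
Let $B_t=\{0,t-1\}$ for $t\le j$. The first reviewer starts from log odds $s\in(-\Lb,\Lb)$. By Assumption~\ref{ass:over}, a verdict reached from log odds in this interval leaves them in it, and pooling does too. By induction $U,V\in(0,\Lb)$ at every date, so $\sigma_+,\sigma_-<0$. Lemma~\ref{lem:outer}, applied to the infinite chain, then gives $(S_j,R_j)\to(S_*,R_*)$. By \eqref{eq:sum}, $r_j<\rb$ and $r_j\to\rb$.

Fix $j$ and let $B_{t+1}=\{t\}$ for $t\ge j$. We reprove the washout result of \citet{Ye} from this starting point. Put $s_t:=\log(r_t/(1-r_t))$. Reviewer $t+1$ chooses the sign of $a_ts_t+\ell_{t+1}$. Each of $S_t$, $R_t$ and $r_t$ therefore follows the recursion
\[
  z_{t+1}=b_t+\lambda_tz_t,\qquad
  b_t:=1-F(s_t),\qquad \lambda_t:=F(s_t)-F(-s_t).
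\]
If $r_t<\rb$, then $1-F(s_t)<\Lambda F(-s_t)$, that is, $b_t<\rb(1-\lambda_t)$. Consequently
\begin{equation}\label{eq:wash}
  \rb-r_{t+1}>\lambda_t(\rb-r_t)>0.
\end{equation}
Since $r_{t+1}=r_t+\gamma(r_t,1-r_t)$, we have $r_t\uparrow\rb$. By \eqref{eq:wash}, $\prod_{i=j}^t\lambda_i\to0$, so $S_t$ and $R_t$ also tend to $\rb$. Hence $\sigma_+\to(2\alpha-1)\rb>0$.

Let $y_j$ be the first verdict after date $j$ with $\sigma_+>0$. Each step changes $S_t$ and $R_t$ by at most $1-\lambda_t\le1-\lambda_j$. Using \eqref{eq:sum}, the verdict $y_j$ satisfies
\[
  0<\sigma_+\le(1+\Lambda)(1-\lambda_j),
  \qquad
  (1+\Lambda)(r_j-\rb)\le\sigma_++\sigma_-<0.
\]
Thus $\sigma_-<0$. Since $\lambda_j\to1$ and $r_j\to\rb$, both $\sigma_+$ and $\sigma_-$ tend to zero with $j$.
\end{proof}

\subsection{Reviewing the open side}

Let $y_j$ be any frontier sequence open on the positive side. Every reviewer added in this subsection reads $a_0$ and $y_j$. Apart from these, she reads only other added reviewers. When $y_j=-1$, the log odds are below $-\Lb$, so by induction all added reviewers choose $-1$. The event $G_j:=\{y_j=+1\}$ has log odds $U_j<\Lb$, with $U_j\to\Lb$, and its masses have positive limits. We use no other property of $y_j$. The two lemmas below therefore also hold with the sides exchanged.

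A \emph{checker} reads only $a_0$ and $y_j$. On $G_j$ she \emph{objects} if she chooses $-1$. In state $+1$ she does so with probability $p_j:=F(-U_j)$, which is positive and tends to zero. In state $-1$ the probability lies between $e^{U_j}p_j$ and $\Lambda p_j$.

A \emph{$\tau$-batch} consists of $\lfloor\tau/p_j\rfloor$ new checkers. Given $G_j$ and the state, it is independent of all earlier verdicts, and the number of objections is a sufficient statistic for it. As $j\to\infty$, that number converges in total variation to a Poisson variable with mean $\tau$ in state $+1$ and $\Lambda\tau$ in state $-1$. In the limit, $k$ objections add
\begin{equation}\label{eq:poisson}
  (\Lambda-1)\tau-k\Lb
\end{equation}
to the log odds.

\begin{lemma}[Changing sides]\label{lem:switch}
After discarding finitely many $j$, the architectures can be extended to contain a frontier sequence $y_j'$, open on the negative side, with $\PP(y_j'\ne y_j)\to0$.
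\end{lemma}

\begin{proof}
Add one reviewer who reads a $\tau$-batch, and let $j\to\infty$. The masses of $G_j$ tend to $m:=\alpha S_*$ and $m/\Lambda$. With no objection, her log odds exceed $\Lb$ and she keeps the verdict. With one objection they equal $(\Lambda-1)\tau$. Two or more objections have probability $O(\tau^2)$. Put $q:=1-F(0)$, so that $1<q/(1-q)<\Lambda$. The event that she reverses $y_j$ has limiting masses
\[
  m\tau(1-q)+o(\tau)\ \text{ in state }+1,
  \qquad
  m\tau q+o(\tau)\ \text{ in state }-1.
\]
By \eqref{eq:sigma}, her verdict satisfies, in the limit and for small $\tau$,
\[
  \sigma_+=m\tau[\Lambda q-(1-q)]+o(\tau)>0,
  \qquad
  \sigma_-=m\tau[q-\Lambda(1-q)]+o(\tau)<0.
\]
So for each small $\tau$ and all large $j$, her verdict is open on the negative side and differs from $y_j$ with probability at most $2\Lambda\tau$. Let $\tau=\tau_j$ tend to zero sufficiently slowly.
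\end{proof}

\begin{lemma}[Splitting the open side]\label{lem:split}
Let $U,V\in(\Lb,\infty)$. There are finite extensions with verdicts $w_j$ such that $w_j=-1$ off $G_j$, and the events $G_j\cap\{w_j=+1\}$ and $G_j\cap\{w_j=-1\}$ have positive limiting masses and limiting log odds $U$ and $-V$.
\end{lemma}

\begin{proof}
Let $\cC$ be the set of pairs $(\beta,\rho)$ for which some finite extensions have verdicts $w_j$, each equal to $y_j$ or chosen by an added reviewer, with
\[
  \PP(w_j=-1\mid G_j,\theta=+1)\to\beta,
  \qquad
  \PP(w_j=-1\mid G_j,\theta=-1)\to\rho.
\]
This set contains $(0,0)$ and is closed, by a diagonal argument. On $G_j$, the limiting log odds after $w_j=+1$ and $w_j=-1$ are
\[
  X:=\Lb+\log\frac{1-\beta}{1-\rho}
  \qquad\text{and}\qquad
  \Lb+\log\frac{\beta}{\rho}.
\]
Put $\mu:=e^{\Lb+V}$. On the ray $\rho=\mu\beta$, the second expression equals $-V$, and $X$ rises from $\Lb$ to infinity as $\rho$ goes from $0$ to $1$. Let $\rho^*\in(0,1)$ be the value at which $X=U$. It suffices to show that $(\rho^*/\mu,\rho^*)\in\cC$.

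\medskip\noindent\emph{Step 1: two operations.}
Take $(\beta,\rho)\in\cC$, realized by $w_j$, with
\begin{equation}\label{eq:inv}
  \mu\beta\le\rho<\rho^*.
\end{equation}
Add a new $\tau$-batch with $(\Lambda-1)\tau<V-\Lb$. In a \emph{single review}, one reviewer reads $w_j$ and the batch and issues the new verdict. In a \emph{panel review}, $N_j$ reviewers each read $w_j$ and that same batch. A chair then reads $w_j$, the batch, and the panel, and issues the new verdict.

Call a value of $w_j$ together with a number of objections a \emph{cell}. For fixed $j$ there are finitely many cells. On a cell with log odds $x$ and $|x|\ge\Lb$, the panel and chair choose the sign of $x$. If $|x|<\Lb$, the panel verdicts are conditionally independent. Each equals $-1$ with probability $F(-x)$ in state $+1$ and $1-F(x)>F(-x)$ in state $-1$. We can thus choose $N_j$ so that, on every such cell and in each state, the chair errs with probability at most $1/j$.

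Let $j\to\infty$. The cells with $w_j=-1$ either have zero limiting mass or, by \eqref{eq:poisson} and \eqref{eq:inv}, have limiting log odds at most $-V+(\Lambda-1)\tau<-\Lb$. So neither operation undoes an earlier reversal in the limit. The cell with $w_j=+1$ and $i$ objections, called cell $i$, has limiting log odds
\[
  x_i=X+(\Lambda-1)\tau-i\Lb.
\]
We choose $\tau$ so that no $x_i$ equals $\pm\Lb$, which excludes finitely many values. Choice probabilities then converge on every cell with positive limiting mass. Together with convergence of the counts in total variation, this shows that each operation yields a point $(\beta+\delta_\beta,\rho+\delta_\rho)\in\cC$. Since $x_0>\Lb$, a new reversal requires an objection. Hence
\begin{equation}\label{eq:small}
  0\le\delta_\beta,\ \delta_\rho\le\Lambda\tau.
\end{equation}

\medskip\noindent\emph{Step 2: the operations move in opposite directions relative to the ray.}
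All masses in this step are limits in $j$. Fix $\epsilon\in(0,\Lb)$ with $\Lb+\epsilon<V$, and put
\[
  c:=F(\epsilon-\Lb)>0,\qquad \eta:=\Lambda(e^{\Lambda\tau}-1).
\]
Take $\tau_0>0$ so small that every $\tau\le\tau_0$ satisfies
\[
  \Lambda\tau\le1,\qquad (\Lambda-1)\tau<V-\Lb,\qquad
  \eta\le e^{-V},\qquad e^{\Lb+\epsilon}+\eta/c\le e^{V}.
\]
These conditions do not involve $(\beta,\rho)$. We always use $\tau\in[\tau_0/2,\tau_0]$.

Let $k$ be the least index with $x_k<\Lb-\epsilon$. Then $k\ge1$ and $x_k\in[-\epsilon,\Lb-\epsilon)$. Because $x_0\le V-\log(1-\rho^*)$, we have $k\le\bar k$ for an integer $\bar k$ independent of $(\beta,\rho)$ and $\tau$. Let $M_\pm$ be the masses of cell $k$. Their ratio lies in $(1/\Lambda,\Lambda)$. A Poisson variable $N$ with mean $\nu$ satisfies $\PP(N>k)\le(e^\nu-1)\PP(N=k)$. In either state, the cells $i>k$ therefore have total mass at most $\eta\min\{M_+,M_-\}$.

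Let $E$ be the event of a new reversal. Its masses $m_+(E)$ and $m_-(E)$ are in the proportion $\Lambda\delta_\beta:\delta_\rho$.

In a single review, cell $k$ is reversed with probability at least $c$ in each state, so $m_\pm(E)\ge cM_\pm$. On the cells $i\le k$, the reviewer's posterior log odds $x_i+\ell$ are at least $-\epsilon-\Lb$. On those cells, the mass of $E$ in state $-1$ is thus at most $e^{\Lb+\epsilon}$ times its mass in state $+1$. Adding the remaining cells gives
\[
  m_-(E)\le e^{\Lb+\epsilon}m_+(E)+\eta M_+\le e^Vm_+(E),
  \qquad\text{so}\qquad \delta_\rho\le\mu\delta_\beta.
\]

In a panel review, cell $k$ is reversed surely in state $-1$. No cell $i\le k$ is reversed in state $+1$, since these cells have $x_i>-\Lb$. Hence
\[
  m_+(E)\le\eta M_-\le e^{-V}m_-(E),
  \qquad\text{so}\qquad \delta_\rho\ge\mu\delta_\beta.
\]

In both cases cell $k$ alone gives
\begin{equation}\label{eq:progress}
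  \delta_\rho\ \ge\ c\,(1-\rho^*)\,e^{-1}\,\frac{(\Lambda\tau_0/2)^{\bar k}}{\bar k!}\ >\ 0.
\end{equation}

\medskip\noindent\emph{Step 3: following the ray.}
Start from $(0,0)$ and write $D:=\rho-\mu\beta$. While $\rho<\rho^*$, apply a single review if $D\ge\mu\Lambda\tau_0$ and a panel review otherwise. This choice depends on probabilities and not on realized verdicts, so the architecture remains deterministic. By Step~2 and \eqref{eq:small}, a single review lowers $D$ by an amount in $[0,\mu\Lambda\tau_0]$. A panel review raises it by an amount in $[0,\Lambda\tau_0]$. Therefore
\[
  0\le D\le(\mu+1)\Lambda\tau_0
\]
throughout, and \eqref{eq:inv} holds before each operation. By \eqref{eq:progress}, the procedure stops after finitely many operations, at a point of $\cC$ with $\rho\in[\rho^*,\rho^*+\Lambda\tau_0]$. As $\tau_0\to0$, these points converge to $(\rho^*/\mu,\rho^*)$. That point lies in $\cC$ because $\cC$ is closed.
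\end{proof}

\subsection{The range and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:outer}, it suffices to approximate each interior point $(S,R)$ of $\cQ$. For such a point, \eqref{eq:UV} gives $U,V\in(\Lb,\infty)$. Conversely, $(U,V)$ determines $(S,R)$ continuously, because \eqref{eq:UV} is a nonsingular linear system in $(S,R)$ when $U+V\ne0$.

Lemma~\ref{lem:wash} gives a frontier sequence $y_j$ open on the negative side. Lemma~\ref{lem:switch}, with the sides exchanged, adds a frontier sequence $y_j'$ open on the positive side with $\PP(y_j'\ne y_j)\to0$. Apply Lemma~\ref{lem:split} to $y_j'$. The resulting verdict $w_j'$ equals $-1$ when $y_j'=-1$, and it splits $\{y_j'=+1\}$ into events with limiting log odds $U$ and $-V$. Using separate reviewers, apply the lemma with the sides exchanged to $y_j$. The resulting verdict $w_j$ equals $+1$ when $y_j=+1$, and it splits $\{y_j=-1\}$ into events with the same limiting log odds $U$ and $-V$.

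Add a last reviewer who reads $a_0$, $y_j$, $w_j$ and $w_j'$. Since $\PP(y_j'\ne y_j)\to0$, exactly four of her observations have positive limiting mass. Two have limiting log odds $U$, and two have $-V$. For large $j$ she chooses $+1$ on the former and $-1$ on the latter, whatever her signal. The log odds after her two verdicts thus tend to $U$ and $-V$, and her pair tends to $(S,R)$.

For large $j$, both of her verdicts have log odds outside $[-\Lb,\Lb]$. Continue with $B_t=\{0,t-1\}$. This architecture keeps the report on file, and every further reviewer copies. Hence $(S,R)\in\cA$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pay}]
The set $\cQ$ is convex, so each range is an interval.

(i) On $\cQ$ we have $S-R\le1-R\le e^{s-\Lb}S\le e^{s-\Lb}$ and $R-S\le1-S\le e^{-s-\Lb}R\le e^{-s-\Lb}$. Both bounds are attained at vertices. The return to effort under a fixed outcome wage is a constant multiple of $S-R$, which takes both signs.

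(ii) Substitution gives $S_*+R_*-1=A_*$. Comparing coefficients of $S$ and $R$ then gives
\[
  S+R-1-A_*=\frac{[\Lambda\alpha-(1-\alpha)]\,\sigma_++[\Lambda(1-\alpha)-\alpha]\,\sigma_-}{\alpha(1-\alpha)(\Lambda^2-1)}.
\]
Both brackets are positive because $1/2<\alpha<\rb$. So the minimum is $A_*$, and the maximum is attained at $(1,1)$. No process wage returns more than $\bar w\Delta_0A_*$ at $(S_*,R_*)$. Paying $\bar w$ on agreement returns at least that much everywhere.

(iii) The inequality is equivalent to $\min\{S,R\}\ge1/2$. By the bounds in (i), the least value of $\min\{S,R\}$ on $\cQ$ is $1-e^{s-\Lb}$.

(iv) The points of $[0,1]^2$ with accuracy $r$ form the segment from $(1-(1-r)/\alpha,\,1)$ to $(1,\,1-(1-r)/(1-\alpha))$. Both endpoints lie in $\cQ$ when $1-r\le(1-\alpha)/\Lambda$.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
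Call a reviewer who reads only the report a \emph{first reader}. She dissents with probability $p_+=F(-s)$ in state $+1$ and $p_-=1-F(s)$ in state $-1$. Here $0<p_+<p_-$ and $p_++p_-<1$. Her verdict has log-likelihood ratio $Z\in\{u,-d\}$, where
\[
  u:=\log\frac{1-p_+}{1-p_-},\qquad d:=\log\frac{p_-}{p_+}.
\]
Since $p_-(1-p_-)-p_+(1-p_+)=(p_--p_+)(1-p_--p_+)>0$, we have $d>u>0$.

We use Cram\'er's theorem in the following form. If the $Z_i$ are bounded, independent and identically distributed, with positive mean and $\PP(Z_1<0)>0$, then for each constant $b$,
\[
  \PP(Z_1+\dots+Z_n\le b)=e^{-Cn+o(n)},
  \qquad C:=-\min_{v\in\mathbb R}\log\EE e^{vZ_1}\in(0,\infty).
\]
Let $y_n$ be the verdict of a reviewer who reads the report and $n$ first readers. It is the sign of $s+\ell+\sum_iZ_i$, and $|s+\ell|\le2\Lb$. Apply the theorem to $Z$ in state $+1$ and to $-Z$ in state $-1$. The two exponents are equal, because $\EE_-e^{-vZ}=\EE_+e^{-(v+1)Z}$. The values \eqref{eq:UV} for $y_n$ thus satisfy $U_n/n\to C$ and $V_n/n\to C$. Since $d>u$, we can fix a large $n$ with $U_n>\Lb$ and a positive integer $m$ such that
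\[
  U_n-md<\Lb,\qquad V_n-mu>\Lb.
\]

A \emph{tester} reads the report, $y_n$, and $m$ new first readers of her own. If $y_n=-1$, she always chooses $-1$. If $y_n=+1$, she chooses each verdict with positive probability. Her choice is optimal, so on this event the log odds are positive after one of her verdicts and negative after the other. Her verdict therefore has different conditional laws in the two states.

Let a chair read the report, $y_n$, and $N$ testers. If $y_n=-1$, the chair chooses $-1$. If $y_n=+1$, the testers are conditionally independent and identically distributed, so her error probability tends to zero as $N\to\infty$. Her pair thus tends to $(S,1)$, where $S<1$ is the preservation probability of $y_n$. At this limit $\sigma_+>0$, and $\sigma_-$ is at least its positive value for $y_n$. For large $N$, a continuation with $B_t=\{0,t-1\}$ therefore copies the chair forever.
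\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
In the memory-1 chain every verdict has accuracy at least $\alpha>1/2$. For each private signal, $a_t$ is therefore nondecreasing in $a_{t-1}$. Holding all signals fixed, $a_T$ is nondecreasing in $a_0$. Hence $S_T\ge R_T$.

Now take any other architecture in which all earlier reviewers are relevant. If everyone read exactly one action, the relevant reviewers would form a single path to $T$, which is the memory-1 chain. So some reviewer $v$ reads at least two actions. Let $u:=\max B_v\ge1$. Give $u$ and $v$ the signals of the first and second reviewers in Section~\ref{sec:example}, and give everyone else no information.

All reviewers before $u$ copy the report. Thus $u$ knows $a_0$, and $v$ knows exactly $(a_0,a_u)$ and her own signal. By \eqref{eq:example}, $S_v<R_v$. Every action in the architecture is a function of $(a_0,a_u,\ell_v)$, and $a_v$ is the strictly optimal verdict given these variables. Any later reviewer who reads $a_v$, or a copy of it, therefore copies it. Either $v=T$ or a chain of links leads from $v$ to $T$. So $a_T=a_v$ and $S_T<R_T$.
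\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
A binary signal of \emph{strength} $d$ has accuracy $e^d/(1+e^d)$. Fix $n\ge1$ and $K>3$, and suppose $(3K+3)^ns\le1/2$. We build $n$ rounds of three reviewers. Some histories will be set aside as exceptional, and we only bound their total probability.

At the start of each round, the public log odds on the other histories will equal either a single number $U>0$ or one of finitely many numbers in $(-U,0)$. Initially $U=s$. Each round multiplies $U$ by less than $3K+3$, so all strengths used below are at most $1/2$.

The first reviewer learns the state with probability $1-e^{-KU}$ and otherwise learns nothing. Set aside the histories in which she contradicts the sign of the public log odds. They have probability at most $KU$. On the others, the magnitude of the log odds rises by $KU$. The positive value becomes $W:=(K+1)U$, and the negative values have magnitudes in $(KU,W)$.

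Choose $d\in(KU,W)$ above all the negative magnitudes. With probability $p:=3/K$, the second reviewer receives a binary signal of strength $d$ and accuracy $q$. Otherwise she learns nothing. At the positive value she ignores her signal. At a negative value she follows it when she has one. Set aside the histories in which she contradicts the public sign, which have probability at most $p$. On the others, each negative magnitude rises by
\[
  u:=\log\frac{1-p(1-q)}{1-pq}.
\]
We have $u<d$ and $u\ge p(2q-1)=p\tanh(d/2)\ge pd/3>U$. The negative magnitudes now lie in $(W,2W)$, while the positive value is still $W$.

Choose $d'\in(W,2W)$ below all the negative magnitudes. The third reviewer receives a binary signal of strength $d'$. At a negative value she ignores it and chooses $-1$. At $W$ she follows it, moving the log odds to $U':=W+d'$ or to $W-d'<0$. The first case has probability at most $2/3$, because $d'\le1/2$. Since $U'\in(2W,3W)$, all negative values lie in $(-U',0)$, as the next round requires.

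After $T=3n$ reviewers, $a_T=+1$ only on an exceptional history or at the positive value. Hence
\[
  \alpha S_T+(1-\alpha)(1-R_T)=\PP(a_T=a_0)
  \le\left(\frac23\right)^n+\frac{3n}{K}+n(3K+3)^ns.
\]
Choose $n$, then $K$, and then an upper bound on $s$, so that the right side is below $\varepsilon/3$. Both $\alpha$ and $1-\alpha$ exceed $1/3$, so $S_T<\varepsilon$ and $1-R_T<\varepsilon$.
\end{proof}

\end{document}
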